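# Tight Euclidean Bounds for Adaptive Filtering With Targets of Bounded 2-Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The H^∞ tracking bound for the p-norm LMS algorithm charges a moving target for its radius times its path length. We determine how far this penalty can be reduced to the squared 2-variation of the target, which is never larger and stays bounded along 1/2-Hölder paths. At noise gain one, the reduction costs a factor of order ln²T over T trials, even in dimension one. At any noise gain 1+ε > 1, the dependence on T disappears, but the dimension n enters. For inputs in the Euclidean unit ball, the best coefficient is n ln²(2+1/ε) up to absolute constants. No excitation condition or bound on the target is needed. The lower bound holds for every p ≥ 2, and the factor n is necessary even without noise. For p > 2, our upper and lower bounds differ by a factor of order n^{1−2/p}. The horizon-free upper bound comes from a minimax argument and does not give an efficient algorithm.**

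***Index Terms*—Adaptive filtering, H^∞ optimality, lower bounds, nonstationary targets, online learning, 2-variation.**

## I. INTRODUCTION

Consider the linear model with a moving target

$$y_t=u_t\cdot x_t+v_t,\qquad t=1,\dots,T. \tag{1}$$

The input $x_t\in\mathbf R^n$ and the output $y_t$ are observed, while the target $u_t$ and the noise $v_t$ are not. We call a sequence $(x_t,y_t,u_t)_{t\le T}$ an *instance*. An *a priori filter* is a deterministic rule that computes, from $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$, an estimate $\hat y_t$ of the signal $z_t=u_t\cdot x_t$.

Let $2\le p\le\infty$ and $1/p+1/q=1$. Our only assumption is that $\|x_t\|_p\le1$ for all $t$. If the inputs are instead bounded by $X_p$, all penalties below are multiplied by $X_p^2$.

Kivinen, Warmuth, and Hassibi [1, Theorem 4], building on [2] and [3], proved the following for $p<\infty$. Given $U\ge\max_t\|u_t\|_q$, a projected $p$-norm LMS algorithm achieves

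$$\sum_{t=1}^T(z_t-\hat y_t)^2\le\sum_{t=1}^Tv_t^2+(p-1)\Big(U^2+2U\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|_q\Big). \tag{2}$$

In (2), errors and noise are measured by their energy, but a movement of the target is charged linearly in its size. We ask whether movements can also be charged by their energy.

The sum of squared one-step increments will not do. Let the inputs vanish until trial $T$, while the target moves at constant speed from $0$ to $\pm1$. The last error can then be 1, although that sum is $1/T$. We therefore admit increments along every subsequence. Put $u_0=0$ and define the *2-variation* $V_q(u)$ by

$$V_q(u)^2=\max_{0\le t_0<\dots<t_k\le T}\ \sum_{j=1}^k\|u_{t_j}-u_{t_{j-1}}\|_q^2 . \tag{3}$$

An increment from time 0 has norm at most $U$, and any other has norm at most $2U$. Hence $V_q(u)^2$ is at most the last parenthesis in (2). For a fixed target it equals $\|u\|_q^2$, as in the stationary bound of [1]. For samples of a 1/2-Hölder path on $[0,1]$ it stays bounded, whereas the path length can grow like $\sqrt T$.

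Let $C_p(n,\varepsilon)$ be the infimum of the numbers $C$ for which a single filter satisfies

$$\sum_{t=1}^T(z_t-\hat y_t)^2\le(1+\varepsilon)\sum_{t=1}^Tv_t^2+C\,V_q(u)^2 \tag{4}$$

on all instances of all lengths. We call $1+\varepsilon$ the *noise gain*. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Our main result is that, for all $n\ge1$ and $\varepsilon>0$,

$$n\ln^2(2+1/\varepsilon)\ \lesssim\ C_p(n,\varepsilon)\ \lesssim\ n^{2-2/p}\ln^2(2+1/\varepsilon). \tag{5}$$

For $p=2$ the two sides agree. The result has three implications for (2).

- *The drift can be charged quadratically.* The coefficient does not depend on $T$, and the filter needs neither $T$ nor $U$.
- *Unit noise gain must then be given up.* At $\varepsilon=0$, the best coefficient for horizon $T$ has order $\ln^2T$ for each fixed $p<\infty$.
- *Independence of the dimension must also be given up.* A factor $n$ is necessary even without noise. No choice of $p$ avoids it, although (2) gives logarithmic dependence on $n$ for $p$ of order $\ln n$.

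Tracking has also been studied through dynamic regret. For the square loss and related losses, there are bounds in terms of squared one-step increments [4], path length [5], and a loss-based path length [6]. All of these depend on $T$. The lower bound of [6] has a dimension factor too, but it measures movement by the largest change in a single loss.

The closest work concerns linear losses. Jacobsen and Orabona [8] rule out a regret bound of order $(T\sum_t\|u_{t+1}-u_t\|^2)^{1/2}$. Following the wavelet method of [7], they obtain bounds in terms of squared increments of local averages. These imply 2-variation bounds with factors polylogarithmic in $T$. To our knowledge, it was not known whether $C_2(n,\varepsilon)$ is finite for general $n$, or that it must grow linearly in $n$.

Several of our tools are standard: the passage to a random adversary by minimax duality (see, e.g., [9]), the effective dimension of ridge regression [10], Rademacher–Menshov chaining, and tent series of Takagi–Landsberg type. The main new step is to use the *inverse* of the effective dimension as a family of concave potentials.

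Section II gives the bound at unit gain, and Section III proves the lower bounds. Section IV introduces the potentials, which are used in Section V to prove the upper bound in (5). Section VI treats prediction and other variation exponents, and Section VII concludes. Two matrix lemmas are proved in the Appendices.

## II. THE UNIT GAIN BOUND

We begin with what existing methods give. The following theorem combines the $p$-norm algorithm with a dyadic decomposition like those of [7], [8].

*Theorem 1:* Let $2\le p<\infty$, fix $T$, and put $K=\lfloor\log_2T\rfloor+1$. There is a filter that satisfies (4) with $\varepsilon=0$ and $C=(p-1)K^2$ on all instances of length $T$.

*Proof:* Let $f$ be the gradient of $\frac12\|\cdot\|_q^2$, and let $\Delta_q$ be the Bregman divergence of $\frac12\|\cdot\|_q^2$. Keep weight vectors $w^1,\dots,w^K$, initially zero. Reset $w^\ell$ to zero before every trial divisible by $2^{\ell-1}$. Predict $\hat y_t=\sum_\ell w^\ell\cdot x_t$. Then add $\eta g_tx_t$ to each $f(w^\ell)$, where $g_t=y_t-\hat y_t$ and $\eta=1/((p-1)K)$.

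By [1, (11) and (15)], for any vector $c$ this update decreases $\Delta_q(c,w^\ell)$ by at least

$$\eta g_t(c-w^\ell)\cdot x_t-(p-1)\eta^2g_t^2/2 .$$

Put $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$ and compare $w^\ell$ with $c=u_{t_{\ell-1}}-u_{t_\ell}$. These vectors sum over $\ell$ to $u_t$. For each $\ell$ they are constant on each run between resets, and their squared $q$-norms sum over the runs to at most $V_q(u)^2$. Since $\Delta_q(c,0)=\|c\|_q^2/2$, summation gives

$$\sum_t\big(2g_t(z_t-\hat y_t)-g_t^2\big)\le KV_q(u)^2/\eta .$$

The summand equals $(z_t-\hat y_t)^2-v_t^2$. ∎

## III. LOWER BOUNDS

A 1/2-Hölder path can move on arbitrarily many time scales while its 2-variation stays bounded. We give each coordinate its own $L$ scales. Within a coordinate the scales add coherently and contribute $L^2$. The contributions of the $n$ coordinates then add up.

*Theorem 2:* Fix a filter and integers $n,L\ge1$. Each of the following holds on some instance of length $T=\sum_{i=1}^n4^{iL-1}$ whose inputs are coordinate vectors and whose target satisfies $V_1(u)^2\le64$.

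1) If $0\le\varepsilon\le4^{-L-4}$, then

$$\sum_t(z_t-\hat y_t)^2\ge(1+\varepsilon)\sum_tv_t^2+nL^2/32 .$$

2) If $L=1$, then the noise is zero and $\sum_t(z_t-\hat y_t)^2\ge n$.

*Proof:* A *$k$-cell* is an interval $[j4^{-k},(j+1)4^{-k}]\subseteq[0,1]$ with $j$ an integer. Coordinate $i$ *owns* the levels $k$ with $(i-1)L\le k<iL$.

At the midpoint of each $(iL-1)$-cell, place a trial with input $e_i$. There are $T_i=4^{iL-1}$ such trials. All the midpoints are distinct, and we order the trials by their positions $\tau_1<\dots<\tau_T$. Draw independent uniform signs $\sigma_1,\dots,\sigma_T$.

For a cell $I$, let $\varphi_I$ be the tent function that is 1 at the midpoint of $I$ and vanishes outside the interior of $I$. If $i$ owns the level of $I$, put $S_I=\sum_{t:x_t=e_i}\varphi_I(\tau_t)\sigma_t$. Define $u_t=F(\tau_t)$, where

$$F(\tau)=\sum_{i=1}^ne_i\sum_{k=(i-1)L}^{iL-1}2^{-k}\sum_{k\text{-cells }I}\operatorname{sign}(S_I)\,\varphi_I(\tau).$$

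The level-$k$ term is bounded by $2^{-k}$ and is $2^{k+1}$-Lipschitz. Splitting the sum at $2^k=|\tau-\tau'|^{-1/2}$ gives

$$\|F(\tau)-F(\tau')\|_1\le\sum_{k\ge0}\min\{2^{1-k},\,2^{k+1}|\tau-\tau'|\}\le8|\tau-\tau'|^{1/2}.$$

Since $F(0)=0$, we have $V_1(u)^2\le64$ for every choice of signs.

For part 2), take $y_t=z_t$. When $L=1$ and $x_t=e_i$, we have $z_t=2^{1-i}\sigma_t$, which is independent of $\hat y_t$. The expected loss is therefore at least $\sum_iT_i4^{1-i}=n$, and some choice of signs attains this.

For part 1), consider a $k$-cell $I$ whose level is owned by $i$. It contains $T_i4^{-k}$ trials with input $e_i$. By concavity, the mean of $\varphi_I$ over their positions is at least $1/2$, so $\mathrm ES_I^2\ge T_i4^{-k}/4$. Hölder's inequality and $\mathrm ES_I^4\le3(\mathrm ES_I^2)^2$ give

$$\mathrm E|S_I|\ge(\mathrm ES_I^2/3)^{1/2}\ge2^{-k}\sqrt{T_i}/4 .$$

There are $4^k$ cells at level $k$, so

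$$\mathrm E\sum_{t:x_t=e_i}\sigma_tz_t=\sum_{k=(i-1)L}^{iL-1}2^{-k}\sum_{k\text{-cells }I}\mathrm E|S_I|\ge\frac{L\sqrt{T_i}}4 . \tag{6}$$

When $x_t=e_i$, we have $|z_t|\le Z_i:=2^{1-(i-1)L}$. Let $\tilde y_t$ be $\hat y_t$ clipped to $[-Z_i,Z_i]$, and choose the output

$$y_t=\tilde y_t+h_i\sigma_t,\qquad h_i=L/(4\sqrt{T_i}).$$

Clipping does not increase the error, and $|z_t-\tilde y_t|\le2Z_i$. Therefore

$$(z_t-\hat y_t)^2-(1+\varepsilon)v_t^2\ge(1+\varepsilon)\big(2h_i\sigma_t(z_t-\tilde y_t)-h_i^2\big)-4\varepsilon Z_i^2 .$$

The value $\tilde y_t$ depends only on earlier signs, so $\mathrm E\sigma_t\tilde y_t=0$. By (6), the expected sum of the right side over the trials with input $e_i$ is at least

$$L^2/16-4^{L+1}\varepsilon\ge L^2/32 .$$

Sum over $i$ and fix signs that attain at least the expectation. ∎

Since $V_q\le V_1$, Theorem 2 gives the lower bound in (5) for every $p$. For $\varepsilon\le4^{-5}$, use part 1) with $L=\lfloor\log_4(1/\varepsilon)\rfloor-4$. For larger $\varepsilon$, part 2) gives $C_p(n,\varepsilon)\ge n/64$.

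For $\varepsilon=0$ and a given horizon $T$, use one coordinate and $L=1+\lfloor\log_4T\rfloor$. We *pad* the instance to length $T$ by appending trials with zero input, zero output, and unchanged target. This forces $C\ge L^2/2048$, so the dependence on $T$ in Theorem 1 is optimal.

## IV. DERIVATION OF THE POTENTIALS

In this section and the next, $p=2$ unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm.

Consider a finitely supported distribution on instances of length $T$. Let $\mathcal F_t$ be generated by $x_1,y_1,\dots,x_t,y_t,x_{t+1}$, with $x_{T+1}=0$. Write $\mathrm E_t$ and $\mathrm{Cov}_t$ for expectation and covariance given $\mathcal F_t$. The targets need not be adapted to this filtration. Put

$$s_t=\mathrm E_{t-1}(z_t-\mathrm E_{t-1}z_t)^2,\qquad\gamma_t=\mathrm E_{t-1}(\mathrm E_tz_t-\mathrm E_{t-1}z_t)^2 .$$

Thus $s_t$ is the variance of the signal, and $\gamma_t$ is the part of it that the next observation removes.

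*Lemma 1:* Let $\varepsilon\ge0$, and let $\Phi(u)$ be a real-valued penalty that is unchanged when the last target is repeated. Suppose that every such distribution satisfies

$$\mathrm E\sum_t\big((1+\varepsilon)\gamma_t-\varepsilon s_t\big)\le\mathrm E\,\Phi(u). \tag{7}$$

Then a single filter satisfies $\sum_t(z_t-\hat y_t)^2\le(1+\varepsilon)\sum_tv_t^2+\Phi(u)$ on all instances.

*Proof:* First take a finite set of instances and pad them to a common length. For any distribution on this set, the estimate $\hat y_t=\mathrm E_{t-1}z_t$ has conditional loss $s_t$. Since $y_t$ is $\mathcal F_t$-measurable,

$$\mathrm E_{t-1}v_t^2\ge\mathrm E_{t-1}(z_t-\mathrm E_tz_t)^2=s_t-\gamma_t .$$

By (7), the desired inequality holds in expectation.

Only finitely many histories occur, and these estimates lie in a cube that does not depend on the distribution. The loss is convex in the estimates. By the minimax theorem, one choice of estimates works for every instance in the finite set.

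Now regard a filter as a point of the compact space $[-\infty,\infty]^{\mathcal H}$, where $\mathcal H$ is the set of all histories. Each instance defines a closed constraint, and any finitely many of these can be met. Hence all can be met at once. Every history occurs in some instance, so all the resulting estimates are finite. ∎

Let $\xi_t=(\mathrm E_tz_t-\mathrm E_{t-1}z_t)/\sqrt{\gamma_t}$, with $\xi_t=0$ if $\gamma_t=0$. For a random vector $Y$, define $\kappa_t(Y)=\mathrm E_{t-1}[\xi_tY]$. Cauchy–Schwarz gives $\kappa_t(Y)\kappa_t(Y)^{\mathrm T}\preceq\mathrm{Cov}_{t-1}(\mathrm E_tY)$. By the law of total covariance and the orthogonality of martingale differences,

$$\mathrm E_{t-1}\mathrm{Cov}_t(Y)\preceq\mathrm{Cov}_{t-1}(Y)-\kappa_t(Y)\kappa_t(Y)^{\mathrm T}, \tag{8}$$

$$\mathrm E\sum_t\|\kappa_t(Y)\|^2\le\mathrm E\|Y\|^2 . \tag{9}$$

Also $x_t\cdot\kappa_t(u_t)=\sqrt{\gamma_t}$. For a fixed target, (9) thus bounds $\mathrm E\sum_t\gamma_t$ immediately. For a moving target, we need to treat the different parts of the spectrum of its covariance separately.

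For a positive semidefinite matrix $P$ and $\nu>0$, define

$$R=R(P,\nu)=\nu(P+\nu I)^{-1},\qquad d(P,\nu)=\operatorname{tr}(I-R),\qquad m(P,\nu)=\operatorname{tr}\big(R(I-R)\big).$$

The effective dimension $d$ is a smooth count of the eigenvalues above $\nu$, and $m$ is a smooth count of those near $\nu$.

If $P$ has eigenvalues $\lambda_i$, then $R$ has eigenvalues $\pi_i=\nu/(\lambda_i+\nu)$, and $\nu\,\partial_\nu\pi_i=\pi_i(1-\pi_i)$. This gives a *scaling property*: for $0<\theta\le1$, replacing $\nu$ by $\theta\nu$ or $\nu/\theta$ changes each $\pi_i$, and also $m$, by a factor in $[\theta,1/\theta]$. Integrating $\nu\,\partial_\nu d=-m$ then yields

$$d(P,\theta\nu)\ge d(P,\nu)+(1-\theta)m(P,\nu),\qquad d(P,2\nu)\le d(P,\nu)-\tfrac12m(P,\nu). \tag{10}$$

For $\rho>0$, let the potential $N_\rho(P)$ be the solution $\nu$ of $d(P,\nu)=\rho$. If there is no solution, that is, if $\operatorname{rank}P\le\rho$, put $N_\rho(P)=0$. For $\nu>0$, we have $N_\rho(P)\ge\nu$ exactly when $d(P,\nu)\ge\rho$.

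*Lemma 2:* The function $N_\rho$ is nondecreasing and concave on positive semidefinite matrices. If $\nu=N_\rho(P)>0$ and $\kappa\kappa^{\mathrm T}\preceq P$, then

$$N_\rho(P)-N_\rho(P-\kappa\kappa^{\mathrm T})\ge\frac{\|R(P,\nu)\kappa\|^2}{m(P,\nu)} . \tag{11}$$

*Proof:* The function $d(P,1)=n-\operatorname{tr}(P+I)^{-1}$ is nondecreasing and concave, and $d(P,\nu)=d(P/\nu,1)$. Hence $N_\rho$ is nondecreasing and positively homogeneous.

If $N_\rho(P)=a>0$ and $N_\rho(Q)=b>0$, concavity gives $d((P+Q)/(a+b),1)\ge\rho$. Thus $N_\rho(P+Q)\ge a+b$. If $a$ or $b$ is zero, the same inequality follows from monotonicity. So $N_\rho$ is concave.

By implicit differentiation, its gradient at $P$ is $R(P,\nu)^2/m(P,\nu)$. The tangent inequality gives (11). ∎

A *class* is a pair $(W,\rho)$, where $W\in\{1,2,4,\dots\}$ and $\rho\in(0,n]$ is a multiple of $W/16$. There are at most $16n/W$ classes for each $W$. The next lemma assigns a class to every trial that removes a given fraction of the signal variance.

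*Lemma 3:* Let $\kappa\kappa^{\mathrm T}\preceq P$, $\|x\|\le1$, and $\alpha>0$. Suppose that $\gamma=(x\cdot\kappa)^2>\alpha\,x^{\mathrm T}Px$. Then there is a class $(W,\rho)$ with $\nu=N_\rho(P)>0$ such that $R=R(P,\nu)$ and $G=\kappa^{\mathrm T}R\kappa$ satisfy

$$W/16\le m(P,\nu)\le W/2,\qquad\|R\kappa\|^2\ge G/256, \tag{12}$$

$$0<G\le\nu,\qquad\gamma\lesssim G\min\{1,\,G/(\alpha\nu)\}. \tag{13}$$

The last lemma lets us evaluate the potential at an earlier target in place of the current one.

*Lemma 4:* Let $Y,Y'$ be random vectors on a finite probability space, with covariances $P,P'$. Put $\Delta=\mathrm E\|Y-Y'\|^2$. Suppose that $\nu=N_\rho(P)>0$, and write $m=m(P,\nu)$ and $R=R(P,\nu)$. Then

$$N_\rho(P)-N_\rho(P')\le10\sqrt{\nu\Delta/m}. \tag{14}$$

Further, let $\xi$ have mean 0 and variance 1, and put $\kappa=\mathrm E\xi Y$, $\kappa'=\mathrm E\xi Y'$, and $G=\kappa^{\mathrm T}R\kappa$. If (12) holds for some $W\ge1$, then

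$$G\lesssim W\big(N_\rho(P')-N_\rho(P'-\kappa'\kappa'^{\mathrm T})\big)+\|\kappa-\kappa'\|^2+\frac G\nu\,\Delta . \tag{15}$$

Lemmas 3 and 4 are proved in Appendices I and II.

## V. BOUNDS INDEPENDENT OF THE HORIZON

*Theorem 3:* For every $n\ge1$ and $\varepsilon>0$, there is a filter such that, on every instance with $\|x_t\|_2\le1$,

$$\sum_{t=1}^T(z_t-\hat y_t)^2\le(1+\varepsilon)\sum_{t=1}^Tv_t^2+c\,n\ln^2(2+1/\varepsilon)\,V_2(u)^2 ,$$

where $c$ is an absolute constant.

*Proof:* We may assume $\varepsilon\le1$. We verify (7) for a fixed distribution. Put $\mathcal V=\mathrm EV_2(u)^2$ and $\alpha=\varepsilon/(1+\varepsilon)$. Call trial $t$ *informative* if $\gamma_t>\alpha s_t$. The summand in (7) is at most $2\gamma_t$ on informative trials and at most zero on the others.

On each informative trial, apply Lemma 3 to $\mathrm{Cov}_{t-1}(u_t)$, $\kappa_t(u_t)$, and $x_t$, making one choice for each atom of $\mathcal F_{t-1}$. This gives a class and numbers $\nu_t$, $G_t$, and $\eta_t=G_t/\nu_t\in(0,1]$, all $\mathcal F_{t-1}$-measurable.

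Fix a class $(W,\rho)$ and $h\in(0,1]$. Let $\mathcal T$ be the random set of trials in this class with $\eta_t\ge h$. We claim that

$$S:=\mathrm E\sum_{t\in\mathcal T}G_t\lesssim\big(\sqrt W+\ln^2(2W/h)\big)\mathcal V . \tag{16}$$

*Step 1: Batches.* Put $B=\sqrt W$ and fix a shift $\theta\in[0,B)$. Lay intervals of lengths $\eta_t$, $t\in\mathcal T$, end to end from 0 in order of time, each closed on the left and open on the right. Call $t$ an *anchor* if its interval meets $\theta+B\mathbf Z$. Since $\eta_t\le1\le B$, a trial $t\in\mathcal T$ is an anchor for exactly a fraction $\eta_t/B$ of the shifts. Time 0 also counts as an anchor.

A *batch* consists of an anchor and the later members of $\mathcal T$ that precede the next anchor. In each batch the $\eta_t$ sum to at most $B+1\le2B$. A batch therefore has at most $2B/h$ trials.

For $0\le t\le T$, let $a(t)$ be the last anchor not after $t$, and put $u_t'=u_{a(t)}$. The batch structure up to and including time $t$ is $\mathcal F_{t-1}$-measurable. Define the *progress*

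$$D_t=N_\rho(\mathrm{Cov}_{t-1}(u'_t))-\mathrm E_{t-1}N_\rho(\mathrm{Cov}_t(u'_t)).$$

Write $P'=\mathrm{Cov}_{t-1}(u'_t)$ and $\kappa'=\kappa_t(u'_t)$. Lemma 2, Jensen's inequality, and (8) give, for every $t$,

$$D_t\ge N_\rho(P')-N_\rho(P'-\kappa'\kappa'^{\mathrm T})\ge0 .$$

For $t\in\mathcal T$, we apply (15) conditionally on $\mathcal F_{t-1}$ and obtain

$$G_t\lesssim WD_t+\|\kappa_t(u_t-u'_t)\|^2+\eta_t\,\mathrm E_{t-1}\|u_t-u'_t\|^2 . \tag{17}$$

We now sum each of these three terms.

*Step 2: The progress.* Since $u'_0=0$ and $N_\rho\ge0$, shifting the index of summation gives

$$\mathrm E\sum_tD_t\le\mathrm E\sum_t\big(N_\rho(\mathrm{Cov}_{t-1}(u'_t))-N_\rho(\mathrm{Cov}_{t-1}(u'_{t-1}))\big).$$

The summand vanishes unless $t$ is an anchor. At an anchor we have $u'_t=u_t$, so by (12) and (14) the summand is at most

$$\frac{40}B\big(\nu_t\,\mathrm E_{t-1}\|u'_t-u'_{t-1}\|^2\big)^{1/2}.$$

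On every instance, $\sum_t\|u'_t-u'_{t-1}\|^2\le V_2(u)^2$. Cauchy–Schwarz therefore gives

$$W\,\mathrm E\sum_tD_t\le40B\Big(\mathcal V\ \mathrm E\sum_{\text{anchors }t\ge1}\nu_t\Big)^{1/2}.$$

The average over $\theta$ of the last expectation is $\mathrm E\sum_{t\in\mathcal T}\eta_t\nu_t/B=S/B$. By Jensen's inequality, the average of $W\,\mathrm E\sum_tD_t$ is at most $40\sqrt{BS\mathcal V}$.

*Step 3: The second term.* Number the members of each batch $0,1,2,\dots$, starting from its anchor. All numbers are below $2^K$, where $K=\lfloor\log_2(2B/h)\rfloor+1$. If $t$ has number $j$, let $a_\ell(t)$ be the member of its batch with number $2^\ell\lfloor j/2^\ell\rfloor$. Then

$$u_t-u'_t=\sum_{\ell=1}^K\big(u_{a_{\ell-1}(t)}-u_{a_\ell(t)}\big).$$

Fix $\ell$. For times $i<k$, let $\Omega_{ik}$ be the event that they lie in one batch, the number of $i$ is a multiple of $2^\ell$, and the number of $k$ is larger by $2^{\ell-1}$. Put $Y_{ik}=\mathbf 1_{\Omega_{ik}}(u_k-u_i)$. The intervals $[i,k]$ for which $\Omega_{ik}$ occurs are disjoint, so $\sum_{i<k}\|Y_{ik}\|^2\le V_2(u)^2$.

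On an atom of $\mathcal F_{t-1}$ where $t\in\mathcal T$, the vector $u_{a_{\ell-1}(t)}-u_{a_\ell(t)}$ is zero or coincides with one fixed $Y_{ik}$. Hence, by (9),

$$\mathrm E\sum_{t\in\mathcal T}\|\kappa_t(u_{a_{\ell-1}(t)}-u_{a_\ell(t)})\|^2\le\sum_{i<k}\mathrm E\sum_t\|\kappa_t(Y_{ik})\|^2\le\mathcal V .$$

The triangle inequality over $\ell$ gives $\mathrm E\sum_{t\in\mathcal T}\|\kappa_t(u_t-u'_t)\|^2\le K^2\mathcal V$.

*Step 4: The third term.* Its expected sum equals $\mathrm E\sum_{t\in\mathcal T}\eta_t\|u_t-u'_t\|^2$. A batch contributes at most $2B$ times its largest value of $\|u_t-u_{a(t)}\|^2$. These largest values are squared increments over disjoint intervals. The expected sum is thus at most $2B\mathcal V$.

Summing (17) and averaging over $\theta$, we get

$$S\lesssim\sqrt{BS\mathcal V}+(K^2+B)\mathcal V .$$

Since $S$ is finite, (16) follows.

*Step 5: Summation over classes.* By (16),

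$$\mathrm E\sum_{\substack{t\text{ informative}\\ \eta_t\ge h}}G_t\lesssim\sum_{W=1,2,4,\dots}\frac nW\big(\sqrt W+\ln^2(2W/h)\big)\mathcal V\lesssim n\ln^2(2/h)\,\mathcal V .$$

Finally, $\min\{1,\eta_t/\alpha\}=\alpha^{-1}\int_0^\alpha\mathbf 1[\eta_t\ge h]\,dh$. Hence (13) gives

$$\mathrm E\sum_{t\text{ informative}}\gamma_t\lesssim\frac{n\mathcal V}\alpha\int_0^\alpha\ln^2(2/h)\,dh\lesssim n\ln^2(2+1/\varepsilon)\,\mathcal V .$$

This proves (7), and Lemma 1 supplies the filter. ∎

For general $p$, we have $\|x_t\|_2\le n^{1/2-1/p}$ and $V_2\le V_q$. Applying Theorem 3 to rescaled inputs completes the proof of (5).

## VI. PREDICTION AND OTHER EXPONENTS

In the *prediction* problem, the loss $(z_t-\hat y_t)^2$ in (4) is replaced by $(y_t-\hat y_t)^2$.

*Corollary 1:* For $\varepsilon>0$, the optimal coefficient for prediction is $(1+1/\varepsilon)C_p(n,\varepsilon)$. For $p=2$, it has order $(1+1/\varepsilon)\,n\ln^2(2+1/\varepsilon)$.

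*Proof:* Put $\alpha=\varepsilon/(1+\varepsilon)$ and $y'_t=\hat y_t+\alpha(y_t-\hat y_t)$. Expanding the squares gives

$$\alpha\big((y_t-\hat y_t)^2-(1+\varepsilon)(y_t-z_t)^2\big)=(z_t-\hat y_t)^2-(1+\varepsilon)(y'_t-z_t)^2 .$$

So a filter with coefficient $C$, run on the outputs $y'_t$, is a predictor with coefficient $C/\alpha$. Given $\hat y_t$, the map $y_t\mapsto y'_t$ is invertible, which gives the converse. ∎

Next we show that the exponent 2 in (3) is critical. Let $V^{(r)}(u)$ be the Euclidean $r$-variation, that is, the maximum of $(\sum_j\|u_{t_j}-u_{t_{j-1}}\|^r)^{1/r}$ over subsequences. We use two classical inequalities, whose constants do not depend on $n$ or $T$.

- *Young's inequality* [11]: If $r,r'\ge1$, $1/r+1/r'>1$, and $u_0=0$, then every sequence $M_0,\dots,M_T$ in $\mathbf R^n$ satisfies $|\sum_tu_t\cdot(M_t-M_{t-1})|\le c_{r,r'}V^{(r)}(u)V^{(r')}(M)$.
- *Lépingle's inequality* [12], in its Hilbert space form [13]: If $r'>2$ and $M$ is a martingale in $\mathbf R^n$ with $M_0=0$, then $\mathrm EV^{(r')}(M)^2\le c_{r'}\mathrm E\|M_T\|^2$.

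*Theorem 4:* Let $p=2$ and replace $V_q$ by $V^{(r)}$ in (4). If $1\le r<2$, one filter satisfies the bound on all instances with $\varepsilon=0$ and $C$ depending only on $r$. If $r>2$, no filter does so for any finite $\varepsilon$ and $C$, even when $n=1$.

*Proof:* For $r<2$, choose $r'>2$ with $1/r+1/r'>1$. In the setting of Lemma 1, put $\Gamma=\mathrm E\sum_t\gamma_t$ and $M_t=\sum_{j\le t}\sqrt{\gamma_j}\,\xi_jx_j$. Then $M$ is a martingale with $\mathrm E\|M_T\|^2\le\Gamma$, and

$$\Gamma=\mathrm E\sum_tu_t\cdot(M_t-M_{t-1})\le c_{r,r'}\big(c_{r'}\,\Gamma\ \mathrm EV^{(r)}(u)^2\big)^{1/2}.$$

This gives (7) with $\varepsilon=0$.

For $r>2$, take $x_t=1$ and let $y_t=u_t$ be independent uniform signs. There is no noise and the expected loss is at least $T$, while $V^{(r)}(u)^2\le4T^{2/r}$. ∎

## VII. DISCUSSION AND CONCLUSION

For Euclidean inputs, we now know which variation exponents can replace the path length in the LMS tracking bound, uniformly in the horizon. Below exponent 2, unit noise gain and independence of the dimension can both be kept. Above 2, no bound is possible. At exponent 2 both properties are lost, and the optimal coefficient has order $n\ln^2(2+1/\varepsilon)$.

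Two questions remain open. Theorem 3 proves only that a filter exists, and we do not know an efficient update that attains its bound. For $p>2$, (5) determines the dependence on $\varepsilon$ in each fixed dimension, but it leaves a gap of $n^{1-2/p}$ in the dependence on $n$.

## APPENDIX I
## PROOF OF LEMMA 3

Put $s=x^{\mathrm T}Px$, so that $s\ge\gamma>0$. For $\mu>0$, let

$$G(\mu)=\kappa^{\mathrm T}R(P,\mu)\kappa,\qquad H(\mu)=\|R(P,\mu)\kappa\|^2 .$$

The function $G$ is bounded and nondecreasing, and $\mu G'(\mu)=G(\mu)-H(\mu)$. Since $\kappa\kappa^{\mathrm T}\preceq P+\mu I$, we have $G(\mu)\le\mu$. By Cauchy–Schwarz,

$$\gamma\le x^{\mathrm T}(P+sI)x\cdot\kappa^{\mathrm T}(P+sI)^{-1}\kappa\le2G(s).$$

Let $\mu_0$ maximize $G(\mu)/\sqrt\mu$ over $\mu\ge s$, and put $G_0=G(\mu_0)$. Then

$$G_0\ge\gamma/2,\qquad G_0^2/\mu_0\ge\gamma^2/(4s)\ge\alpha\gamma/4 . \tag{18}$$

The derivative of $G(\mu)/\sqrt\mu$ at $\mu_0$ is nonpositive, so $H(\mu_0)\ge G_0/2$.

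Work in an eigenbasis of $P$, and let $J=\{i:\lambda_i\le3\mu_0\}$. At $\mu_0$, the indices outside $J$ have $\pi_i<1/4$, so they contribute at most $G_0/4$ to $H(\mu_0)$. Hence $\sum_{i\in J}\kappa_i^2\ge G_0/4$.

Since $\kappa_i^2\le\lambda_i$, the number $\mu_1=\max_{i\in J}\lambda_i/3$ lies in $(0,\mu_0]$. At $\mu_1$, we have $\pi_i\ge1/4$ for all $i\in J$, with equality for some $i$. Therefore

$$m_1:=m(P,\mu_1)\ge3/16,\qquad G(\mu_1)\ge G_0/16,\qquad H(\mu_1)\ge G_0/64 .$$

Let $W$ be the power of two with $4m_1<W\le8m_1$. Then $W\ge1$. By (10),

$$d(P,\mu_1/2)-d(P,\mu_1)\ge m_1/2\ge W/16 .$$

So for some $\nu\in[\mu_1/2,\mu_1]$, the number $\rho=d(P,\nu)\in(0,n)$ is a multiple of $W/16$. Then $(W,\rho)$ is a class and $N_\rho(P)=\nu$. The scaling property and the monotonicity of $G$ give

$$m_1/2\le m(P,\nu)\le2m_1,\qquad G_0/32\le G(\nu)\le G_0,\qquad H(\nu)\ge G_0/256 .$$

This proves (12). With (18) and $\nu\le\mu_0$, it also gives $G(\nu)\ge\gamma/64$ and $G(\nu)^2/\nu\ge\alpha\gamma/4096$, which proves (13). ∎

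## APPENDIX II
## PROOF OF LEMMA 4

Let $A$ have one column for each outcome, equal to the value of $Y-\mathrm EY$ times the square root of the probability of that outcome. Define $A'$ likewise from $Y'$. Then $P=AA^{\mathrm T}$, $P'=A'A'^{\mathrm T}$, and $\|A-A'\|_F^2\le\Delta$.

Mirsky's inequality [14] bounds the Euclidean distance between the ordered singular values of two matrices by their Frobenius distance. Thus the ordered eigenvalues satisfy $\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda'_i})^2\le\Delta$.

Put $\phi(a)=a^2/(1+a^2)$ and $\psi(a)=a/(1+a^2)$. With $a_i=\sqrt{\lambda_i/\mu}$, we have $d(P,\mu)=\sum_i\phi(a_i)$ and $m(P,\mu)=\sum_i\psi(a_i)^2$. On $[0,\infty)$, we have $|\phi'|\le2\psi$, $|\phi''|\le2$, and $|\psi'|\le1$. Taylor's formula with Cauchy–Schwarz, and the triangle inequality, give respectively

$$|d(P',\mu)-d(P,\mu)|\le2\sqrt{m(P,\mu)\Delta/\mu}+\Delta/\mu, \tag{19}$$

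$$\sqrt{m(P',\mu)}\le\sqrt{m(P,\mu)}+\sqrt{\Delta/\mu}. \tag{20}$$

Let $\beta=\sqrt{\Delta/(m\nu)}$ and $\nu'=N_\rho(P')$. Inequality (14) says that $\nu'\ge(1-10\beta)\nu$, which is trivial if $\beta\ge1/10$.

Suppose that $\beta<1/10$. For $\mu\in[\nu/2,2\nu]$, the scaling property bounds the right side of (19) by $(4\beta+2\beta^2)m\le5\beta m$. By (10), we get $d(P',(1-5\beta)\nu)\ge\rho$ and $d(P',2\nu)<\rho$. Hence

$$\nu/2\le(1-5\beta)\nu\le\nu'\le2\nu , \tag{21}$$

which proves (14).

For (15), the last term alone suffices if $\Delta>10^{-4}\nu$. So assume $\Delta\le10^{-4}\nu$. Since $m\ge1/16$, we have $\beta\le1/25$, and (21) applies. By (20) and scaling,

$$m(P',\nu')\le2(1+\beta)^2m\le2W . \tag{22}$$

Put $R'=R(P',\nu)$. The resolvent identity gives

$$R'-R=\nu^{-1}R'\big((A-A')A^{\mathrm T}+A'(A-A')^{\mathrm T}\big)R .$$

From $RPR=\nu R(I-R)$ we get $\|A^{\mathrm T}R\kappa\|^2\le\nu G$. In the same way, $\|R'A'\|_{\mathrm{op}}^2\le\nu/4$. Also $\|R'\|_{\mathrm{op}}\le1$ and $\|R\kappa\|^2\le G$. Therefore

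$$\|R'\kappa-R\kappa\|\le\tfrac32\sqrt{\Delta G/\nu}\le\sqrt G/32 .$$

By (12), $\|R\kappa\|\ge\sqrt G/16$. Using (21) and scaling, we conclude that

$$\sqrt G/32\le\|R'\kappa\|\le\|\kappa-\kappa'\|+2\|R(P',\nu')\kappa'\| .$$

Cauchy–Schwarz gives $\kappa'\kappa'^{\mathrm T}\preceq P'$. So (11) and (22) yield

$$\|R(P',\nu')\kappa'\|^2\le2W\big(N_\rho(P')-N_\rho(P'-\kappa'\kappa'^{\mathrm T})\big).$$

The last two displays imply (15). ∎
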